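\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\As}[1]{$(\mathscr{A}_{#1})$}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\textbf{Minimax rates for functional average variance estimation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Functional average variance estimation (FAVE) is based on the operator $\Psi=\E[\Var(X|Y)\Gamma^{-1}\Var(X|Y)]$, where $\Gamma$ is the covariance operator of the curve $X$, and on an interest operator $\Gamma_I$ whose eigenvectors are the dimension-reduction directions. We determine the minimax rates, up to constants, for $\Psi$, for $\Gamma_I$ and for its leading eigenvector, when $\Gamma$ is unknown and the law of $Y$ is arbitrary. Although $\Gamma^{-1}$ is unbounded, $\Psi$ can be estimated at the rate $n^{-1/2}$, and we find the exact smoothness threshold for this. Our estimator of $\Gamma_I$ truncates products of eigenvalues of the empirical covariance operator. In the usual FAVE model it is consistent as soon as $\E\|X\|^4<\infty$.

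\section{Introduction}

A basic problem of functional statistics is to describe how a real response $Y$ depends on a random curve $X$ with values in $\mathcal H=L^2([0,1])$. For the linear model the optimal rates are well understood \cite{hall}. A much more flexible description, which still reduces $X$ to finitely many numbers, is
\begin{equation}\label{model}
Y=f(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\varepsilon),
\end{equation}
where $f$ is unknown and $\varepsilon$ is independent of $X$. The target is the effective dimension-reduction (EDR) space, spanned by the $\beta_k$. For vector predictors it can be estimated by sliced inverse regression (SIR, Li \cite{li}), which uses $\E(X|Y)$, or by sliced average variance estimation (SAVE, Cook and Weisberg \cite{cook}), which uses $\Var(X|Y)$ and also detects symmetric dependence. In fixed dimension, $\sqrt n$-consistent estimators of the SAVE matrix were given by Li and Zhu \cite{lizhu} and by Zhu and Zhu \cite{zhu}.

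Functional SIR is due to Ferr\'e and Yao \cite{ferre}. Rates for it were obtained in \cite{lian2,wang}, and Chen et al.\ \cite{chen} proved its minimax optimality. Second-order methods for curves include the functional SAVE of Lian and Li \cite{lian} and the weak conditional moments of Li and Song \cite{song}, which lead to different operators. The work closest to ours is that of Affossogbe, Nkiet and Ogouyandjou \cite{ano}, who introduced kernel estimators of $\Psi$ and $\Gamma_I$. Write $t_D$ for the smallest eigenvalue kept when $\Gamma$ is inverted. For a truncated version of $\Psi$ they obtain an error of order $n^{-c}/t_D$ with $c<1/4$, and they remark that the factor $1/t_D$ prevents $\sqrt n$-convergence. For $\Gamma_I$ and its eigenvectors they obtain consistency without a rate. They assume that $Y$ has a smooth density and that the conditional moments of $X$ are at least three times differentiable.

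We know of no minimax result for these two operators. They are nonlinear in $\Var(X|Y)$ and contain $\Gamma^{-1}$ once and twice respectively, so the theory of functional SIR does not apply to them. In this paper we construct new estimators and prove matching upper and lower bounds. They show how the smoothness of the inverse regression curves interacts with the spectrum of $\Gamma$: the classical threshold $1/4$ for quadratic functionals \cite{bickel} moves to an explicit value in $(1/4,1/2]$, below which a new rate appears for $\Psi$. We also remove all density and smoothness assumptions from the consistency results.

Section 2 defines the operators and Section 3 the estimators. The theorems are stated in Section 4, illustrated in Section 5 and proved in Section 6.

\section{Functional average variance}

We write $(x\otimes y)h=\langle x,h\rangle y$. The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$ or the operator norm, and $\|\cdot\|_{hs}$ the Hilbert--Schmidt norm. As in \cite{ano}, $\E X=0$ and $\Gamma=\E(X\otimes X)$ is injective. Put
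\[
\mu(y)=\E(X|Y=y),\qquad C(y)=\Var(X|Y=y),\qquad \Delta(y)=\Gamma-C(y).
\]
Our basic assumptions are:

\medskip
\noindent\As1: $\E\|X\|^4<\infty$;

\medskip
\noindent\As2: $\mu(y)=\Gamma b(y)$ and $\Delta(y)=\Gamma B(y)$, where $\E\big(\|b(Y)\|^4+\|B(Y)\|_{hs}^2\big)<\infty$.

\medskip
\noindent Then $\Gamma^{-1}C=I-B$ and $\Delta=B^*\Gamma$, so the operators of \cite{ano} are well defined:
\begin{align*}
\Psi&=\E\big[C(Y)\Gamma^{-1}C(Y)\big]=\E\big[\Gamma-2\Delta(Y)+B(Y)^*\Gamma B(Y)\big],\\
\Gamma_I&=\Gamma^{-1}\E\big[\Gamma-2C(Y)+C(Y)\Gamma^{-1}C(Y)\big]=\E\big[B(Y)^2\big].
\end{align*}
Since $\Gamma\Gamma_I=\E(B^*\Gamma B)$ is positive, the eigenvalues of $\Gamma_I$ are nonnegative. We list them as $\lambda_1\ge\lambda_2\ge\cdots$, with algebraic multiplicity and completed by zeros if necessary.

Let $\mathcal B=(\langle\beta_k,X\rangle)_{k\le K}$. By the \emph{FAVE model} we mean (\ref{model}) together with the two usual conditions: $\E(X|\mathcal B)$ is linear in $\mathcal B$, and $\Var(X|\mathcal B)$ is constant. In this model \As2 follows from \As1. Indeed, choose the basis so that $\Var(\mathcal B)=I_K$. Then $\E(X|\mathcal B)=\sum_k\mathcal B_k\Gamma\beta_k$ and $\Var(X|\mathcal B)=\Gamma-\sum_k\Gamma\beta_k\otimes\Gamma\beta_k$. As $X$ and $Y$ are independent given $\mathcal B$,
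\begin{equation}\label{inmodel}
b(Y)=\sum_k\E(\mathcal B_k|Y)\beta_k,\qquad
B(Y)=\sum_{k,l}\big[I_K-\Var(\mathcal B|Y)\big]_{kl}\,(\Gamma\beta_k)\otimes\beta_l .
\end{equation}
In particular the range of $\Gamma_I$ lies in the EDR space, and equals it when $\Gamma_I$ has rank $K$. None of our theorems requires the FAVE model.

\begin{remark}\rm
The fourth assumption of \cite{ano} asks that $\Gamma^{-1}C(Y)=I-B(Y)$ be Hilbert--Schmidt. By (\ref{inmodel}) this cannot hold in the FAVE model on an infinite-dimensional space. This is why \As2 puts the condition on $B(Y)$.
\end{remark}

\section{Rank-based estimators of the interest operators}

We observe $2n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The second half of the sample is used only to form $\hG=n^{-1}\sum_{i>n}X_i\otimes X_i$. Let $(\widehat\phi_j)$ be an orthonormal basis of $\mathcal H$ made of eigenvectors of $\hG$, with eigenvalues $\ha_1\ge\ha_2\ge\cdots$, and let $\widehat P_j=\widehat\phi_j\otimes\widehat\phi_j$. For a threshold $\tau\in(0,1]$ put
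\[
D=\#\{j:\ha_j\ge\tau\},\qquad \hP=\sum_{j\le D}\widehat P_j,\qquad A=\sum_{j\le D}\ha_j^{-1}\widehat P_j,
\]
\[
\cC=\{(i,j):\ i,j\le D,\ \ha_i\ha_j\ge\tau\}.
\]
For self-adjoint Hilbert--Schmidt operators $Z,Z'$ define
\[
\Phi_1(Z,Z')=\hG-Z-Z'+ZAZ',\qquad
\Phi_2(Z,Z')=\sum_{(i,j)\in\cC}\frac{\widehat P_iZ\widehat P_jZ'}{\ha_i\ha_j}.
\]
The obvious candidate for $\Phi_2$ would be $AZAZ'$, which amplifies errors by up to $\tau^{-2}$. Restricting the sum to the hyperbolic set $\cC$ reduces this factor to $\tau^{-1}$, and we shall see that the truncation bias is still that of a single inversion.

For $i,j\le n$ let $Z_{ij}=\hG-\frac12(X_i-X_j)\otimes(X_i-X_j)$. For a four-element set $S\subset\{1,\dots,n\}$ and $a\in\{1,2\}$, let $H_{a,S}$ be the average of $\Phi_a(Z_{ij},Z_{kl})$ over the six ordered splittings $(\{i,j\},\{k,l\})$ of $S$ into two pairs. The estimators are
\[
\widehat\Psi_n=\sum_S\omega_SH_{1,S},\qquad \hG_{I,n}=\sum_S\omega_SH_{2,S}.
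\]
The weights $\omega_S$ sum to one and depend only on the ranks of $Y_1,\dots,Y_n$, ties being broken at random. We use two kinds.

\medskip
\noindent\emph{Block weights with parameter $m$}, $4\le m\le n$. Cut the ordered sample into consecutive blocks with sizes $m_l\in[m,2m)$. Put $\omega_S=\frac{m_l}{n}\binom{m_l}{4}^{-1}$ if $S$ lies in the $l$th block, and $\omega_S=0$ if $S$ lies in no block.

\medskip
\noindent\emph{Signed weights with parameter $k$}, where $k\ge2$ and $n':=n-4\ge6k$. These are needed only for very rough curves. Define
\[
F_k(z)=\prod_{j=1}^{k-1}\Big(1-\frac{z}{\sin^2(\pi j/k)}\Big),\qquad F_k(z)^6=\sum_jq_jz^j,\qquad
c_j=q_j\Big(\frac{n'}{24k}\Big)^j\binom{n'}{j}^{-1}.
\]
Let $j(S)$ be the number of observations outside $S$ that are ranked between the extreme members of $S$. Put $\omega_S=c_{j(S)}/\Sigma$, where $\Sigma=\sum_Sc_{j(S)}$ is a nonrandom number, shown to be positive in Lemma \ref{signed}.

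\medskip
The estimated directions $\widehat\beta_1,\dots,\widehat\beta_K$ are unit eigenvectors of $\hG_{I,n}$ for the $K$ eigenvalues with the largest real parts, in decreasing order. They are chosen arbitrarily if these eigenvalues are not real and simple.

\begin{remark}\rm
Several ingredients have precedents. Small blocks of neighbouring observations were used for SIR by Hsing and Carroll \cite{hsing}, and averages over rank lags by Klein and Rochet \cite{klein}. Taking two disjoint pairs removes the diagonal bias, as do the corrections in \cite{bickel,lizhu}. Hyperbolic truncation of multilinear statistics in a fixed basis occurs in Robins et al.\ \cite{robins}; here it is applied to an estimated spectrum, in order to regularize two inverses jointly. The signed weights and the corresponding lower bound adapt the polynomial method of Wu and Yang \cite{wu} for estimating a support size.
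\end{remark}

\section{Asymptotic study of $\widehat\Psi_n$ and $\hG_{I,n}$}

Let $F_Y$ be the distribution function of $Y$, and put $U=(1-V)F_Y(Y-)+VF_Y(Y)$ with $V$ uniform on $[0,1]$ and independent of $(X,Y)$. Then $U$ is uniform, $Y=F_Y^{-1}(U)$ almost surely, and $X$ has the same conditional law given $U$ as given $Y$. Ranking the $Y_i$ with random tie-breaking amounts to ranking the $U_i$. We write $B(u)$ for $B(F_Y^{-1}(u))$, and likewise for the other curves.

Fix $p\in(0,1]$, $r\ge0$, $s\in(0,1/2]$ and $M\ge1$. For the rates we use the following assumptions.

\medskip
\noindent\As3: $\tr\Gamma\le M$ and $\tr\{\Gamma(\Gamma+tI)^{-1}\}\le Mt^{-p}$ for all $t>0$;

\medskip
\noindent\As4: $B(u)=\Gamma^rB_r(u)$ and $b(u)=\Gamma^rb_r(u)$, and there is a function $w\ge1$ with $\E w(U)^4\le M$ such that
\[
\|B_r(u)\|_{hs}+\|b_r(u)\|^2\le w(u),\qquad
\E\big(\langle x,X\rangle^4\,|\,U=u\big)\le w(u)^2\langle x,\Gamma x\rangle^2\quad(x\in\mathcal H);
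\]

\noindent\As5: if $U'$ is an independent copy of $U$, then $\E\big[d(U,U')\mathbf 1_{\{|U-U'|\le h\}}\big]\le Mh^{1+2s}$ for all $h>0$, where
\[
d(u,u')=\|\Gamma^{-1/2}(C(u)-C(u'))\|_{hs}^2+w(u)\|\mu(u)-\mu(u')\|^2 .
\]

\noindent Let $\cP$ be the set of laws satisfying \As1 to \As5, and put
\[
\nu=\frac{2p}{1+2r}\in(0,2],\qquad \gamma=\frac{2r}{1+2r}.
\]
We write $T_n=O_{\cP}(\rho_n)$ if $\lim_{x\to\infty}\limsup_n\sup_{P\in\cP}P(T_n>x\rho_n)=0$.

\begin{remark}\rm
The parameters $p$ and $r$ are the capacity and source exponents familiar from inverse problems; see, e.g., \cite{blanchard}. The value $p=1$ puts no restriction on the spectrum of $\Gamma$, and eigenvalues of order $j^{-a}$ give $p=1/a$. The value $r=0$ asks for no smoothness of the directions. Assumption \As5 is mean-square smoothness of order $s$ on the quantile scale, and it allows jumps. We assume neither a density for $Y$ nor gaps between the eigenvalues of $\Gamma$. The moment condition in \As4 is not among the assumptions of \cite{ano}, and we use it only for the rates.
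\end{remark}

We begin with $\Psi$. Define
\[
\rho_{1,n}=\begin{cases}
n^{-1/2}&\text{if } s\ge 1/(4-\nu),\\
n^{-4s/\{1+(4+\nu)s\}}&\text{if } 1/(4+\nu)\le s<1/(4-\nu),\\
(n\log n)^{-2s}&\text{if } s<1/(4+\nu).
\end{cases}
\]

\begin{Theo}\label{th1}
Take $\tau=\rho_{1,n}^{1/(1+2r)}$. If $s\ge1/(4+\nu)$, use block weights with $m=4\lceil n\rho_{1,n}^{1/(2s)}\rceil$. Otherwise use signed weights with $k=\lceil\epsilon\log n\rceil$, where $\epsilon=\epsilon(p,r,s)>0$ is small enough. Then
\[
\|\widehat\Psi_n-\Psi\|_{hs}=O_{\cP}(\rho_{1,n}).
\]
\end{Theo}

\begin{remark}\rm
The target is $\Psi$ itself, whereas Theorem 4.1 of \cite{ano} concerns a truncation of it. The loss of $\sqrt n$-convergence noted there is thus not intrinsic. For instance, when $s=1/2$, the choice $\tau=n^{-1/2}$, $m=4\lceil\sqrt n\rceil$ gives the rate $n^{-1/2}$ whatever the spectrum of $\Gamma$ (take $p=1$, $r=0$). The middle regime comes from the infinite dimension of $X$, and it disappears as $\nu\to0$. The third regime comes only from the roughness of the curves and the unknown law of $Y$, and is included to cover all values of $s$. For related effects of a rough design in scalar variance estimation, see \cite{aronow}.
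\end{remark}

Next we consider the interest operator. For $r>0$ define
\[
\rho_{2,n}=\begin{cases}
n^{-r/(2r+1+p)}&\text{if } s\ge1/(4+2\nu),\\
(n\log n)^{-2s\gamma}&\text{if } s<1/(4+2\nu).
\end{cases}
\]

\begin{Theo}\label{th2}
{\rm(i)} Assume only \As1 and \As2. Use block weights, with $\tau\to0$, $m/n\to0$ and $m\tau^2\to\infty$. Then $\|\hG_{I,n}-\Gamma_I\|_{hs}=o_p(1)$.

\noindent{\rm(ii)} Let $r>0$ and $\tau=n^{-1/(2r+1+p)}$. If $s\ge1/(4+2\nu)$, use block weights with $m=4$. Otherwise use signed weights with $k=\lceil\epsilon\log n\rceil$, where $\epsilon=\epsilon(p,r,s)>0$ is small enough. Then
\[
\|\hG_{I,n}-\Gamma_I\|_{hs}=O_{\cP}(\rho_{2,n}).
\]
\end{Theo}

For the directions, suppose that $\lambda_1>\dots>\lambda_K>\lambda_{K+1}$, and from now on let $\beta_1,\dots,\beta_K$ be corresponding unit eigenvectors of $\Gamma_I$. Put $\ell(x,y)=\min(\|x-y\|,\|x+y\|)$. For $\delta>0$, let $\cP_{K,\delta}$ consist of the laws in $\cP$ with $\lambda_j-\lambda_{j+1}\ge\delta$ for all $j\le K$.

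\begin{Theo}\label{th3}
In the setting of Theorem \ref{th2}(i), $\max_{j\le K}\ell(\widehat\beta_j,\beta_j)=o_p(1)$. In the setting of Theorem \ref{th2}(ii), $\max_{j\le K}\ell(\widehat\beta_j,\beta_j)=O_{\cP_{K,\delta}}(\rho_{2,n})$.
\end{Theo}

\begin{remark}\rm
Theorems 4.2 and 4.3 of \cite{ano} require, in particular, $nt_D^{8}\to\infty$ and $nt_D^{10}\to\infty$ respectively. Here any $\tau\to0$ with $n\tau^2\to\infty$ gives consistency, with $m=\lceil\sqrt n/\tau\rceil$, and the curves $\mu$ and $C$ need only be measurable. As for the rate, put $p=1/a$ and $2ar=2b-1$. For $s\ge1/(4+2\nu)$ we get $\rho_{2,n}^2=n^{-(2b-1)/(a+2b)}$. This is the rate found for the linear model \cite{hall} and for functional SIR \cite{chen} under eigenvalue spacing conditions and $b>1+a/2$.
\end{remark}

Finally, none of these rates can be improved.

\begin{Theo}\label{th4}
There are $M_0=M_0(p)$ and $\delta_0>0$ such that, for $M\ge M_0$, $\delta\le\delta_0$ and some $c_0=c_0(p,r,s)>0$,
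\[
\liminf_n\,\inf_{\widehat T}\,\sup_{P\in\cP}P\big(\|\widehat T-\Psi\|_{hs}\ge c_0\rho_{1,n}\big)\ge c_0 ,
\]
and, if $r>0$,
\begin{gather*}
\liminf_n\,\inf_{\widehat T}\,\sup_{P\in\cP_{1,\delta}}P\big(\|\widehat T-\Gamma_I\|_{hs}\ge c_0\rho_{2,n}\big)\ge c_0,\\
\liminf_n\,\inf_{\widehat T}\,\sup_{P\in\cP_{1,\delta}}P\big(\ell(\widehat T,\beta_1)\ge c_0\rho_{2,n}\big)\ge c_0 .
\end{gather*}
The infima are over all estimators based on the $2n$ observations. In particular, $\Psi$ can be estimated at the rate $n^{-1/2}$ uniformly over $\cP$ if and only if $s\ge1/(4-\nu)$.
\end{Theo}

\begin{remark}\rm
The laws used in the proof all belong to the FAVE model, with a number of indices that may grow with $n$. We do not claim that the rates remain optimal when that number is bounded in advance. The optimal tuning depends on $(p,r,s)$, and its data-driven choice is not studied here.
\end{remark}

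\section{Examples}

Let $X$ be Gaussian and let (\ref{model}) hold with indices in the range of $\Gamma^r$, which is no restriction if $r=0$. Then $X-\E(X|\mathcal B)$ is independent of $(\mathcal B,Y)$. By (\ref{inmodel}), \As4 holds with $w$ a multiple of $1+\E(|\mathcal B|^4\,|\,U)$, and this variable has moments of all orders.

Suppose also that each entry $g$ of $\E(\mathcal B|U=u)$ and $\Var(\mathcal B|U=u)$ is monotone on each of finitely many intervals covering $(0,1)$. Then \As5 holds for every $s<1/2$, with a suitable $M$. To see this, let $h\le1$ and $\epsilon>0$. On the event $\max(w(U),w(U'))\le h^{-\epsilon}$ we may replace $g$ by its truncation at $\pm h^{-\epsilon}$, whose total variation is $O(h^{-\epsilon})$. This event therefore contributes $O(h^{2-3\epsilon})$ to the expectation in \As5. Its complement contributes $O(h^2)$, by the moments of $w$.

Now let $X$ be a Brownian motion, as in the simulations of \cite{ano}, so that $p=1/2$. For $r=0$ the minimax rate for $\Psi$ over $\cP$ is $n^{-1/2}$ if $s\ge1/3$, and $n^{-4s/(1+5s)}$ if $1/5\le s<1/3$. Hence $\widehat\Psi_n$ is $\sqrt n$-consistent in all the models just described, for arbitrary indices in $\mathcal H$. If the indices lie in the range of $\Gamma$, then $\hG_{I,n}$ converges at the rate $n^{-2/7}$, and so do the estimated directions when the nonzero $\lambda_j$ are simple.

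\section{Proofs}

\subsection{Preliminary results}

Put $\Theta=\hG-\Gamma$, $\Gamma_\tau=\Gamma+\tau I$, $\hG_\tau=\hG+\tau I$ and $\eta=\tau^{-1/2}\|\Gamma_\tau^{-1/2}\Theta\|_{hs}$. The sign $\lesssim$ hides constants that depend only on $p,r,s,M$, on the number $\kappa$ introduced below, and on an upper bound for $\eta+\tr\hG+\tr\Gamma$.

\begin{lemma}\label{cov}
{\rm(i)} We have $\|A\Theta\|_{hs}\lesssim\eta$, $\|A\Gamma\|\lesssim1$, $D\lesssim\tr(\Gamma_\tau^{-1}\hG)$, and $\langle x,\Gamma x\rangle\lesssim\langle x,\hG x\rangle$ for $x$ in the range of $\hP$.

\noindent{\rm(ii)} We can write $\Gamma^r=\hG^rL_1+L_2$ with $\|L_1\|\lesssim1$ and $\|L_2\|\lesssim\tau^r+\|\Theta\|_{hs}$.

\noindent{\rm(iii)} Let $\mathcal E_\kappa$ be the event
\[
\tr\hG\le\kappa,\quad\|\Theta\|_{hs}\le\kappa n^{-1/2},\quad\eta\le\kappa(n\tau^{1+p})^{-1/2},\quad\tr(\Gamma_\tau^{-1}\hG)\le\kappa\tau^{-p}.
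\]
Then $P(\mathcal E_\kappa)\to1$ as $\kappa\to\infty$, uniformly in $n$, $\tau$ and $P\in\cP$.
\end{lemma}

\begin{proof}
(i) For every $x$,
\[
\|\Gamma_\tau^{1/2}x\|^2=\|\hG_\tau^{1/2}x\|^2-\langle x,\Theta x\rangle
\le\|\hG_\tau^{1/2}x\|^2+\eta\|\Gamma_\tau^{1/2}x\|\,\|\hG_\tau^{1/2}x\|,
\]
because $\sqrt\tau\|x\|\le\|\hG_\tau^{1/2}x\|$. Hence $\Gamma_\tau\preceq(1+\eta)^2\hG_\tau$, and so $\|\hG_\tau^{-1}\Theta\|_{hs}\le\eta(1+\eta)$. The claims follow from $\|A\hG_\tau\|\le2$, $A\Gamma=\hP-A\Theta$, $D\le2\tr(\hG_\tau^{-1}\hG)$, and $\hG_\tau\preceq2\hG$ on the range of $\hP$.

(ii) For $r=0$ take $L_1=I$ and $L_2=0$. For $0<r\le1$ we use the Cordes inequality $\|S^rT^r\|\le\|ST\|^r$, valid for bounded positive operators \cite{furuta}. It shows that $L_1=\hG_\tau^{-r}\Gamma^r$ has norm at most $(1+\|\hG_\tau^{-1}\Theta\|)^r$. Then $L_2=(\hG_\tau^r-\hG^r)L_1$ has norm at most $\tau^r\|L_1\|$. For $r>1$ take $L_1=I$. If $(\alpha_j,\phi_j)$ is an eigensystem of $\Gamma$, then
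\[
\|\Gamma^r-\hG^r\|_{hs}^2=\sum_{i,j}(\alpha_j^r-\ha_i^r)^2\langle\widehat\phi_i,\phi_j\rangle^2
\lesssim\sum_{i,j}(\alpha_j-\ha_i)^2\langle\widehat\phi_i,\phi_j\rangle^2=\|\Theta\|_{hs}^2 .
\]

(iii) By \As4 and the Cauchy--Schwarz inequality, $\E(\|LX\|^2\|X\|^2)\le M\tr(L\Gamma L^*)\tr\Gamma$ for bounded $L$. Taking $L=I$ and $L=\Gamma_\tau^{-1/2}$ gives $\E\|\Theta\|_{hs}^2\le M^3/n$ and $\E\eta^2\le M^3/(n\tau^{1+p})$. The two traces have means at most $M$ and $M\tau^{-p}$. Apply Markov's inequality.
\end{proof}

In Lemmas \ref{trunc} to \ref{signed} all expectations are conditional on the second half of the sample. By the \emph{rate setting} we mean that $P\in\cP$, that $n\tau^{1+p}\ge1$ and that $\mathcal E_\kappa$ holds. Then $\eta\le\kappa$ and $D\lesssim\tau^{-p}$. In this setting, statements with $a=2$ assume $r>0$.

Write $(\theta_1,\theta_2)=(\Psi,\Gamma_I)$, and let $\widehat\theta_1,\widehat\theta_2$ be the two estimators. Put
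\[
\tD(u)=\hG-C(u),\quad\varphi_a(u)=\Phi_a(\tD(u),\tD(u)),\quad(\gamma_1,\gamma_2)=(1,\gamma),\quad(v_1,v_2)=(\tau^{-p},\tau^{-1-p}).
\]
The map $\cQ(T)=\sum_{(i,j)\in\cC}\widehat P_iT\widehat P_j$ is an orthogonal projection in the space of Hilbert--Schmidt operators. We write $\cQ^\perp(T)=T-\cQ(T)$. Since $\Phi_2(Z,Z')=\cQ(AZ)AZ'$, and since $\ha_i\ha_j\ge\tau$ on $\cC$,
\begin{equation}\label{phi2}
\|\Phi_2(Z,Z')\|_{hs}\le\min\big\{\|AZ\|_{hs}\|AZ'\|_{hs},\ \tau^{-1}\|Z\|_{hs}\|Z'\|_{hs}\big\}.
\end{equation}
Outside $\cC$ we have $\ha_i\ha_j\le\tau\max(1,\ha_1)$. Thus, for fixed $q>0$,
\begin{equation}\label{cross}
\|\cQ^\perp(\hG^qT\hG^q)\|_{hs}\lesssim\tau^q\|T\|_{hs}.
\end{equation}

\begin{lemma}\label{trunc}
{\rm(i)} Under \As1 and \As2, $\|\varphi_2-\cQ(B)B\|_{hs}\lesssim\eta(1+\|B\|_{hs})^2$ at every $u$.

\noindent{\rm(ii)} In the rate setting, $\|\varphi_a\|_{hs}\lesssim w^2$ and
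\[
\|\E\varphi_1(U)-\theta_1\|_{hs}\lesssim\tau^{1+2r}+n^{-1/2},\qquad
\|\E\varphi_2(U)-\theta_2\|_{hs}\lesssim\tau^r+(v_2/n)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $\tD=\hG B+\Xi$ with $\Xi=\Theta(I-B)$, so $A\tD=\hP B+A\Xi$. Since $\cQ(\hP B)\hP B=\cQ(B)B$, part (i) follows from Lemma \ref{cov}(i).

By Lemma \ref{cov}(ii), $B=\hG^rT+T'$ with $\|T\|_{hs}\lesssim w$ and $\|T'\|_{hs}\lesssim(\tau^r+n^{-1/2})w$. The identity
\[
\cQ^\perp(\hG^rT)\,\hG^rT=\cQ^\perp(\hG^rT\hG^r)\,T
\]
and (\ref{cross}) give $\|\cQ^\perp(B)B\|_{hs}\lesssim(\tau^r+n^{-1/2})w^2$. With (i) we obtain $\|\varphi_2-B^2\|_{hs}\lesssim\{\tau^r+(v_2/n)^{1/2}\}w^2$, which proves (ii) for $a=2$.

For $a=1$, expanding $\tD^*A\tD$ gives
\[
\varphi_1-C\Gamma^{-1}C=-B^*\hG(I-\hP)B-\Theta+B^*\Theta B+B^*\hP\Xi+\Xi^*\hP B+\Xi^*A\Xi .
\]
The first term has norm at most $\|\hG^{1/2}(I-\hP)B\|_{hs}^2\lesssim\tau(\tau^r+n^{-1/2})^2w^2$. Since $\|A\Theta\|\lesssim1$, each other term has norm $\lesssim\|\Theta\|_{hs}w^2$. Finally $\|C\Gamma^{-1}C\|_{hs}\lesssim w^2$.
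\end{proof}

Let $\bU=(U_1,\dots,U_n)$. Given $\bU$, the $X_i$ are independent. A subscript $i$ on a curve denotes its value at $U_i$. Put
\[
w_S=\sum_{i\in S}w_i,\qquad d_S=\sum_{i,j\in S}d(U_i,U_j),\qquad
R_{a,S}=\E(H_{a,S}|\bU)-\frac14\sum_{i\in S}\varphi_a(U_i).
\]

\begin{lemma}\label{rem}
{\rm(i)} Under \As1 and \As2, with $w^0=1+\|B\|_{hs}+\|b\|^2$,
\[
\|R_{2,S}\|_{hs}\lesssim\sum_{i,j\in S}\|B_i-B_j\|_{hs}^2+\sum_{i,j,l\in S}w_l^0\|b_i-b_j\|\,\|\mu_i-\mu_j\| .
\]
{\rm(ii)} In the rate setting, $\|R_{a,S}\|_{hs}\lesssim d_S^{\gamma_a}w_S^{2(1-\gamma_a)}$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{meanZ}
\E(Z_{ij}|\bU)=\tfrac12(\tD_i+\tD_j)-N_{ij},\qquad N_{ij}=\tfrac12(\mu_i-\mu_j)\otimes(\mu_i-\mu_j),
\end{equation}
and Lemma \ref{cov}(i) gives
\begin{equation}\label{AN}
\|A\tD_i\|_{hs}\lesssim w_i^0,\qquad\|AN_{ij}\|_{hs}\lesssim\|b_i-b_j\|\,\|\mu_i-\mu_j\|\lesssim w_i^0+w_j^0 .
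\end{equation}
The map $\Phi_a$ is affine in each argument, and the two pairs of a splitting are conditionally independent. So $\E(H_{a,S}|\bU)$ is obtained by substituting (\ref{meanZ}) for each $Z_{ij}$. If the $N_{ij}$ are omitted, the average over the six splittings equals
\[
\frac1{12}\sum_{i\ne j}\Phi_a(\tD_i,\tD_j)=\frac14\sum_i\varphi_a(U_i)-\frac1{24}\sum_{i\ne j}\Phi_a^0(\Delta_i-\Delta_j,\Delta_i-\Delta_j),
\]
where the sums run over $S$ and $\Phi_a^0$ is the bilinear part of $\Phi_a$. For $a=2$, by (\ref{phi2}), a term of the last sum has norm $\lesssim\|B_i-B_j\|_{hs}^2$. By (\ref{phi2}) and (\ref{AN}), the omitted terms are bounded by the triple sum in (i). This proves (i).

In the rate setting $w^0\lesssim w$ and, for $i,j,l\in S$,
\begin{equation}\label{triple}
w_l\|\mu_i-\mu_j\|^2\le2d(U_l,U_i)+2d(U_l,U_j)\lesssim d_S .
\end{equation}
Let $a=1$. Lemma \ref{cov}(i) gives $\|A^{1/2}\Gamma^{1/2}\|\lesssim1$, so
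\[
\|(\Delta_i-\Delta_j)A(\Delta_i-\Delta_j)\|_{hs}\le\|A^{1/2}(\Delta_i-\Delta_j)\|_{hs}^2\lesssim d_S.
\]
By (\ref{AN}) and (\ref{triple}), each omitted term has norm $\lesssim w_S\max_{i,j}\|N_{ij}\|_{hs}\lesssim d_S$.

Let $a=2$. H\"older's inequality in the eigenbasis of $\Gamma$ gives, for an operator $T$ and a vector $x$,
\[
\|\Gamma^rT\|_{hs}^2\le\|\Gamma^{r+1/2}T\|_{hs}^{2\gamma}\|T\|_{hs}^{2-2\gamma},
\]
\[
\|\Gamma^rx\|\,\|\Gamma^{1+r}x\|\le\|\Gamma^{1+r}x\|^{\frac{1+2r}{1+r}}\|x\|^{\frac1{1+r}}\lesssim\|\Gamma^{1+r}x\|^{2\gamma}\|x\|^{2-2\gamma},
\]
where the last step uses $(1+2r)/(1+r)\ge2\gamma$. Apply these with $T=B_r(U_i)-B_r(U_j)$ and $x=b_r(U_i)-b_r(U_j)$, and combine with (i) and (\ref{triple}).
\end{proof}

\begin{lemma}\label{mom}
In the rate setting, $\E(\|H_{a,S}\|_{hs}^2|\bU)\lesssim v_aw_S^4$. Moreover, for $i\in S$,
\[
\E\big(\|\E(H_{1,S}|\bU,X_i)\|_{hs}^2\,\big|\,\bU\big)\lesssim w_S^4 .
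\]
\end{lemma}

\begin{proof}
We condition on $\bU$ throughout. Fix a splitting and write $Z=Z_{ij}$, $Z'=Z_{kl}$. By \As4, the vector $\xi=(X_i-X_j)/\sqrt2$ satisfies $\E(\langle x,\xi\rangle^2\langle x',\xi\rangle^2)\le2w_S^2\langle x,\Gamma x\rangle\langle x',\Gamma x'\rangle$ for all $x,x'$. Hence $\E\|Z\|_{hs}^2\lesssim w_S^2$. By Lemma \ref{cov}(i), for $x,x'$ in the range of $\hP$,
\[
\E\|Zx\|^2\lesssim w_S^2\langle x,\hG x\rangle,\qquad
\E\langle x',Zx\rangle^2\lesssim w_S^2\langle x,\hG x\rangle\langle x',\hG x'\rangle .
\]
The same bounds hold for $Z'$. Integrating first over $Z'$ and then over $Z$, we get
\[
\E\|Z'AZ\|_{hs}^2\lesssim w_S^2\,\E\|A^{1/2}Z\|_{hs}^2=w_S^2\sum_{q\le D}\ha_q^{-1}\E\|Z\widehat\phi_q\|^2\lesssim w_S^4D .
\]
Similarly, $\Phi_2(Z,Z')^*\widehat\phi_q=\ha_q^{-1}Z'\sum_{q':(q,q')\in\cC}\ha_{q'}^{-1}\widehat P_{q'}Z\widehat\phi_q$ for $q\le D$, so
\[
\E\|\Phi_2(Z,Z')\|_{hs}^2\lesssim w_S^2\sum_{(q,q')\in\cC}\frac{\E\langle\widehat\phi_{q'},Z\widehat\phi_q\rangle^2}{\ha_q^2\,\ha_{q'}}
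\lesssim w_S^4\sum_{(q,q')\in\cC}\frac1{\ha_q}\le w_S^4\,\frac{D\tr\hG}{\tau}.
\]
The last step uses $1/\ha_q\le\ha_{q'}/\tau$ on $\cC$. As $D\lesssim\tau^{-p}$, the first claim follows.

By (\ref{meanZ}) and (\ref{AN}), $\|\E Z'\|_{hs}+\|A\,\E Z'\|_{hs}\lesssim w_S$. Thus $\Phi_1(Z,\E Z')$ and its adjoint $\Phi_1(\E Z',Z)$ have norm $\lesssim w_S(1+\|Z\|_{hs})$. For the second claim, integrate out in each splitting the pair that does not contain $i$, and use Jensen's inequality.
\end{proof}

Splitting the range of $|U-U'|$ at the points $2^lh$, $l\ge0$, we obtain from \As5
\begin{equation}\label{dyadic}
\E\big[d(U,U')\min\{1,(h/|U-U'|)^4\}\big]\lesssim h^{1+2s}\qquad(h>0).
\end{equation}
For a random operator $T$ we write $\mathbb V(T)=\E\|T-\E T\|_{hs}^2$.

\begin{lemma}\label{block}
In the rate setting, with block weights,
\begin{align*}
\E\|\widehat\theta_1-\E\varphi_1(U)\|_{hs}&\lesssim(m/n)^{2s}+n^{-1/2}+\{v_1/(nm)\}^{1/2},\\
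\E\|\widehat\theta_2-\E\varphi_2(U)\|_{hs}&\lesssim(m/n)^{2s\gamma}+(v_2/n)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
For $i\ne j$ the block weights satisfy
\begin{equation}\label{weights}
\sum_{S\ni i}\omega_S=\frac4n,\qquad\sum_{S\supset\{i,j\}}\omega_S\le\frac{12}{n(m-1)} .
\end{equation}
The first identity gives
\begin{equation}\label{dec}
\widehat\theta_a=\big\{\widehat\theta_a-\E(\widehat\theta_a|\bU)\big\}+\sum_S\omega_SR_{a,S}+\frac1n\sum_{i\le n}\varphi_a(U_i),
\end{equation}
and also $\E\sum_S\omega_Sw_S^4\lesssim1$. By Lemma \ref{trunc}, the last term of (\ref{dec}) has variance $\lesssim1/n$.

Kernels with disjoint index sets are conditionally independent. Bounding each remaining covariance by the average of the two second moments, we get
\begin{equation}\label{var}
\mathbb V(\widehat\theta_a|\bU)\le\frac{16}n\sum_S\omega_S\E(\|H_{a,S}\|_{hs}^2|\bU).
\end{equation}
For $a=2$ this has mean $\lesssim v_2/n$. For $a=1$ we distinguish two cases. If $S\cap S'=\{i\}$, the conditional covariance of $H_{1,S}$ and $H_{1,S'}$ is that of their conditional means given $(\bU,X_i)$, so it is $\lesssim w_S^4+w_{S'}^4$ by Lemma \ref{mom}. The sets $S'$ with $|S\cap S'|\ge2$ have total weight $\lesssim1/(nm)$. Hence $\E\mathbb V(\widehat\theta_1|\bU)\lesssim1/n+v_1/(nm)$.

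It remains to bound the middle term of (\ref{dec}). Let $h=m/n$. Two observations in the same block have fewer than $2m$ others between them. Given $U_i,U_j$ with $|U_i-U_j|=x$, the number $N$ of observations between them is binomial with parameters $(n-2,x)$, and
\[
P(N\le2m)\le e^2\,\E e^{-N/m}\le e^{2-x/(4h)}\lesssim\min\{1,(h/x)^4\}.
\]
By (\ref{weights}) and (\ref{dyadic}), $\E\sum_S\omega_Sd_S\lesssim(n/m)h^{1+2s}=h^{2s}$. Lemma \ref{rem} and H\"older's inequality now give $\E\sum_S\omega_S\|R_{a,S}\|_{hs}\lesssim h^{2s\gamma_a}$.
\end{proof}

\begin{lemma}\label{signed}
We have $\Sigma>0$. In the rate setting, with signed weights,
\[
\E\|\widehat\theta_a-\E\varphi_a(U)\|_{hs}\lesssim(nk)^{-2s\gamma_a}+e^{13k}(v_a/n)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $h=24/(kn')\le1$ and $x_S=\max_{i\in S}U_i-\min_{i\in S}U_i$. Given the four observations in $S$, the count $j(S)$ is binomial with parameters $(n',x_S)$. So the conditional mean of $c_{j(S)}$ is $g(x_S)$, where
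\[
g(x)=(1-x)^{n'}F_k(z)^6=\Big(1+\frac{24kz}{n'}\Big)^{-n'}F_k(z)^6,\qquad z=\frac{x}{k^2h(1-x)} .
\]
Set $g=0$ on $[1,\infty)$. We claim that
\begin{equation}\label{g}
0\le g(x)\le\min\{1,(h/x)^6\},\qquad g(x)\gtrsim1\ \text{ for }x\le h/2 .
\end{equation}
The polynomial $F_k$ is a normalized Fej\'er kernel: $F_k(\sin^2\vartheta)=\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$. Thus $0\le F_k(z)\le\min\{1,1/(k^2z)\}$ on $[0,1]$, and $F_k\ge4/\pi^2$ on $[0,k^{-2}]$. Since $\prod_{j=1}^{k-1}\sin^2(\pi j/k)=k^2/4^{k-1}$, for $z\ge1$ we have $|F_k(z)|\le(4z)^{k-1}/k^2$. Also $(1+24kz/n')^{n'}\ge(4z)^{6k}$, because $n'\ge6k$. Hence $g\le\min\{1,(k^2z)^{-6}\}$ for all $z$, and $k^2z\ge x/h$. If $x\le h/2$, then $z\le k^{-2}$ and $g(x)\ge e^{-24}(4/\pi^2)^6$. This proves (\ref{g}).

As $P(x_S\le x)\ge x^3$ on $[0,1]$, we get $\E g(x_S)\gtrsim h^3$ and $\Sigma=\binom n4\E g(x_S)\gtrsim n/k^3$. Moreover $\binom{n'}j\ge(n'/j)^j$ gives $|c_j|\le|q_j|\le F_k(-1)^6\le8^{6k}$. Therefore $\max_j|c_j|/\Sigma\lesssim k^38^{6k}/n$.

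\emph{Mean.} Fix $S=\{1,2,3,4\}$, and let $\E_g$ denote expectation when $(U_1,\dots,U_4)$ has the symmetric probability density $g(x_S)/\E g(x_S)$. Then
\[
\E\widehat\theta_a=\E_g\varphi_a(U_1)+\E_gR_{a,S}.
\]
Let $\psi(u_1)$ be the integral of $g(\max_iu_i-\min_iu_i)$ over $(u_2,u_3,u_4)\in[0,1]^3$. The integral over $\mathbb R^3$ is a constant $\psi_\infty$. By (\ref{g}), $\psi_\infty\lesssim h^3$ and
\[
0\le\psi_\infty-\psi(u)\lesssim h^3\min\big\{1,\ h^3/\min(u,1-u)^3\big\}.
\]
So the marginal density $\psi/\int\psi$ is $\lesssim1$, and its $L^2$ distance from its mean value $1$ is at most $\|\psi_\infty-\psi\|_{L^2}/\int\psi\lesssim\sqrt h$. By Lemma \ref{trunc}, $\|\E_g\varphi_a(U_1)-\E\varphi_a(U)\|_{hs}\lesssim\sqrt h\lesssim n^{-1/2}$.

Integrating (\ref{g}) over two variables shows that the density of $(U_1,U_2)$ under $\E_g$ is $\lesssim h^{-1}\min\{1,(h/|u_1-u_2|)^4\}$. Thus $\E_gd_S\lesssim h^{2s}$ by (\ref{dyadic}). Since $\E_gw_S^2\lesssim1$, Lemma \ref{rem} gives $\E_g\|R_{a,S}\|_{hs}\lesssim h^{2s\gamma_a}$.

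\emph{Variance.} Let $\widehat\theta_a^{(i)}$ be the same sum computed without observation $i$, keeping $c_j$ and $\Sigma$ unchanged. The Efron--Stein inequality \cite[Theorem 3.1]{blm}, applied to each coordinate, gives $\mathbb V(\widehat\theta_a)\le\sum_i\E\|\widehat\theta_a-\widehat\theta_a^{(i)}\|_{hs}^2$. The deletion affects only sets $S$ with $j(S)\le6k$ whose range contains $U_i$. There are $O(k^4)$ of them, and each such set occurs for $O(k)$ values of $i$. Also, each observation belongs to $O(k^3)$ sets with $j(S)\le6k$. By the Cauchy--Schwarz inequality and Lemma \ref{mom},
\[
\mathbb V(\widehat\theta_a)\lesssim k^5\,\frac{k^68^{12k}}{n^2}\,v_a\,\E\sum_{j(S)\le6k}w_S^4\lesssim\frac{k^{14}8^{12k}v_a}{n}\lesssim\frac{e^{26k}v_a}n .
\]
\end{proof}

The operator $\Gamma_I$ need not be self-adjoint, so we need the following uniform perturbation bound.

\begin{lemma}\label{eig}
Suppose that $\|\Gamma_I\|_{hs}\le M'$ and $\lambda_j-\lambda_{j+1}\ge\delta$ for $j\le K$. There is $c=c(M',\delta)$ such that $\max_{j\le K}\ell(\widehat\beta_j,\beta_j)\le c\|\hG_{I,n}-\Gamma_I\|$.
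\end{lemma}

\begin{proof}
Here the constants depend on $M'$ and $\delta$ only. Carleman's inequality for Hilbert--Schmidt operators \cite[Section XI.6]{ds} states that, for $z$ outside the spectrum,
\[
\|(I-\Gamma_I/z)^{-1}\|\prod_j\big|(1-\lambda_j/z)e^{\lambda_j/z}\big|\le\exp\Big(\frac12+\frac{\|\Gamma_I\|_{hs}^2}{2|z|^2}\Big).
\]
Let $z$ be at distance at least $\delta/4$ from the spectrum, which contains $0$. Recall that $\sum_j\lambda_j^2\le M'^2$. The number of $j$ with $\lambda_j>|z|/2$ is therefore bounded, and each corresponding factor is at least $\delta e^{-4M'/\delta}/(8M')$. Every other factor is at least $\exp(-\lambda_j^2/|z|^2)$. Thus $\|(z-\Gamma_I)^{-1}\|\le c_1$ for all such $z$.

Put $\epsilon=\|\hG_{I,n}-\Gamma_I\|$. As $\ell\le2$ for unit vectors, we may assume that $\epsilon$ is small. By the Neumann series, every operator on the segment from $\Gamma_I$ to $\hG_{I,n}$ has resolvent bounded by $2c_1$ at these $z$. Its Riesz projection for the circle $|z-\lambda_j|=\delta/4$, $j\le K$, varies continuously along the segment and so has rank one. Hence $\hG_{I,n}$ has exactly one eigenvalue inside each circle. This eigenvalue is simple, and it is real because the operator is real. All other eigenvalues have smaller real parts. By the resolvent identity, the Riesz projections at the two ends of the segment differ by $O(\epsilon)$. Applying that of $\hG_{I,n}$ to $\beta_j$ gives an eigenvector within $O(\epsilon)$ of $\beta_j$, and it remains to normalize it.
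\end{proof}

We now describe the laws used for the lower bounds. Let $(e_j)_{j\ge0}$ be an orthonormal basis of $\mathcal H$, let $t\in(0,1]$, and let $J$ be an integer with $1\le J\le2t^{-p}$. Put
\[
X=\sum_{j\ge0}\sqrt{\alpha_j}\,\xi_je_j,\qquad\alpha_0=1,\quad\alpha_1=\dots=\alpha_J=t,\quad\alpha_j=2^{-j}\ \ (j>J).
\]
Under a reference law the $\xi_j$ are independent, equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$. Let $(\pi_1,\dots,\pi_L)$ be a probability vector. Let $W_1,\dots,W_L$ be symmetric matrices indexed by $\{0,\dots,J\}$, also viewed as operators on $\mathcal H$, such that the absolute values of the entries of each sum to at most $1/3$. For $\zeta=\pm1$ put $P(Y=\zeta l)=\pi_l/2$. Given $Y=\zeta l$, let the sequence $(\xi_j)$ have density
\begin{equation}\label{dens}
1-\frac\zeta2\big(\xi^\top W_l\,\xi-\tr W_l\big),\qquad\xi=(\xi_0,\dots,\xi_J)^\top,
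\end{equation}
with respect to the reference law. This density lies in $[1/2,3/2]$.

\begin{lemma}\label{laws}
This law belongs to the FAVE model. With $\overline W=\sum_l\pi_lW_l^2$,
\[
\Gamma=\sum_j\alpha_je_j\otimes e_j,\qquad\Psi=\Gamma+\Gamma^{1/2}\overline W\Gamma^{1/2},\qquad\Gamma_I=\Gamma^{-1/2}\overline W\Gamma^{1/2}.
\]
It belongs to $\cP$ for $M\ge M_0(p)$, provided that
\begin{equation}\label{adm}
\|\Gamma^{-1/2-r}W_l\Gamma^{1/2}\|_{hs}\le1\quad(l\ge1),\qquad\|W_l\Gamma^{1/2}\|_{hs}\le L^{-s}\quad(l\ge2).
\end{equation}
If $L=1$, the Kullback divergence between the laws given by $W_1$ and $W_1'$ is at most $\|W_1-W_1'\|_{hs}^2$.
\end{lemma}

\begin{proof}
Averaging (\ref{dens}) over $\zeta$ shows that the marginal law of $(\xi_j)$ is the reference law. The law of $Y$ given $X$ depends only on $\xi$, which is independent of the other coordinates. So the FAVE model holds with the indices $e_0,\dots,e_J$.

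The reference moments up to order four are those of standard Gaussian variables. Hence $\mu=0$ and $\Var(\xi|Y=\zeta l)=I-\zeta W_l$, that is, $B=\zeta\Gamma^{-1/2}W_l\Gamma^{1/2}$. The formulas follow. Under the reference law $\Var(\xi^\top W\xi)=2\|W\|_{hs}^2$ for symmetric $W$. As the densities are at least $1/2$, the $\chi^2$ divergence, and hence the Kullback divergence, obeys the stated bound.

Assumption \As3 holds because $\alpha/(\alpha+x)\le(\alpha/x)^p$ and $\sum_j\alpha_j^p\le3+\sum_{j\ge1}2^{-jp}$. Assumption \As4 holds with $w=3$. For \As5, a step function $g$ with at most $N\geq 1$ jumps and $\|g\|\le a$ satisfies
\[
\E\big[\|g(U)-g(U')\|^2\mathbf 1_{\{|U-U'|\le h\}}\big]\le4a^2\min(2h,Nh^2)\le8a^2N^{2s}h^{1+2s}.
\]
The curve $\Gamma^{-1/2}\Delta(u)$ is the sum of such a function with $(N,a)=(3,1)$, coming from $l=1$, and of one with $(N,a)=(2L,L^{-s})$.
\end{proof}

\subsection{Proof of the Theorems}

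\subsubsection{Proof of Theorem \ref{th1}}

Write $\rho=\rho_{1,n}$. For large $n$ we have $\tau\ge\rho\ge n^{-1/2}$, so $n\tau^{1+p}\ge1$. By Lemma \ref{cov}(iii) and Markov's inequality, it suffices to show that, for each $\kappa$, the conditional mean error on $\mathcal E_\kappa$ is $O(\rho)$ uniformly over $\cP$. The bias in Lemma \ref{trunc} is $O(\rho)$, and $v_1=\rho^{-\nu/2}$.

Suppose that $s\ge1/(4+\nu)$. Then $\rho\ge n^{-4s/\{1+(4+\nu)s\}}\ge n^{-2s}$, so $m\asymp n\rho^{1/(2s)}$. In Lemma \ref{block} we thus have $(m/n)^{2s}\asymp\rho$ and
\[
\{v_1/(nm)\}^{1/2}\asymp n^{-1}\rho^{-\nu/4-1/(4s)}\le\rho .
\]

Suppose that $s<1/(4+\nu)$. The first term in Lemma \ref{signed} is $O(\rho)$. The second is $O(n^{13\epsilon-1/2}(n\log n)^{s\nu/2})$, which is $o(\rho)$ when $26\epsilon<1-(4+\nu)s$. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{th2}}

(i) The assumptions imply $n\tau^2\to\infty$, so $\eta\le\|\Theta\|_{hs}/\tau=o_p(1)$ by \As1. We may thus work on the event $\{\eta\le1,\ \tr\hG\le1+\tr\Gamma\}$ and condition on the second half of the sample. Constants may now depend on the law of $(X,Y)$. Relations (\ref{weights}) to (\ref{var}) do not use \As3 to \As5, and we treat the three terms of (\ref{dec}) in turn.

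Let $G_i=1+\E(\|X_i\|^4|U_i)$. By the second bound in (\ref{phi2}), $\E(\|H_{2,S}\|_{hs}^2|\bU)\lesssim\tau^{-2}\sum_{i\ne j\in S}G_iG_j$. Then (\ref{var}) and (\ref{weights}) give
\[
\mathbb V(\hG_{I,n}|\bU)\lesssim\frac1{m\tau^2}\Big(\frac1n\sum_{i\le n}G_i\Big)^2=o_p(1).
\]

For $q\in\{2,4\}$ and a Hilbert-valued $g\in L^q[0,1]$, put
\[
\Omega_n(g)=\Big(\E\sum_S\omega_S\sum_{i,j\in S}\|g(U_i)-g(U_j)\|^q\Big)^{1/q}.
\]
By (\ref{weights}), this seminorm is at most a constant times $\|g\|_{L^q}$, uniformly in $n$. If $g$ is Lipschitz, then $\Omega_n(g)^q=O(m/n)$, since each block has weight at most $2m/n$ and the lengths of the blocks on the $U$ scale sum to at most one. Lipschitz functions are dense, so $\Omega_n(g)\to0$ for every $g\in L^q$. Apply this to $B$ with $q=2$ and to $b$ with $q=4$. As $w^0\in L^2$ and $\|\mu_i-\mu_j\|\le\|\Gamma\|\,\|b_i-b_j\|$, Lemma \ref{rem}(i) and the Cauchy--Schwarz inequality give $\E\sum_S\omega_S\|R_{2,S}\|_{hs}\to0$.

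Finally, $n^{-1}\sum_iB_i^2\to\Gamma_I$ by the law of large numbers, and Lemma \ref{trunc}(i) gives
\[
\E\|\varphi_2(U)-B(U)^2\|_{hs}\lesssim\eta+\|\cQ^\perp(B)\|_{L^2}.
\]
Let $\epsilon>0$. Compressing $B$ to the span of sufficiently many eigenvectors of $\Gamma$, we find a Hilbert--Schmidt-valued $T\in L^2$ with $\|B-\Gamma T\Gamma\|_{L^2}\le\epsilon$. By (\ref{cross}) with $q=1$,
\[
\|\cQ^\perp(B)\|_{L^2}\lesssim\epsilon+(\|\Theta\|+\tau)\|T\|_{L^2}=\epsilon+o_p(1).
\]
Since $\epsilon$ is arbitrary, (i) follows.

(ii) Here $n\tau^{1+p}=\tau^{-2r}\ge1$ and $(v_2/n)^{1/2}=\tau^r=n^{-r/(2r+1+p)}$. The inequality $s\ge1/(4+2\nu)$ is equivalent to $2s\gamma\ge r/(2r+1+p)$. If it holds, Lemmas \ref{trunc} and \ref{block} with $m=4$ bound the conditional mean error on $\mathcal E_\kappa$ by $O(\tau^r)$. Otherwise Lemmas \ref{trunc} and \ref{signed} bound it by $O((n\log n)^{-2s\gamma}+n^{13\epsilon}\tau^r)$, and it suffices to take $13\epsilon<r/(2r+1+p)-2s\gamma$. We conclude by Lemma \ref{cov}(iii) and Markov's inequality. \hfill$\Box$

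\subsubsection{Proof of Theorem \ref{th3}}

We have $\|\Gamma_I\|_{hs}\le\E\|B(U)\|_{hs}^2$, which is finite under \As2 and bounded over $\cP$. Both statements follow from Theorem \ref{th2} and Lemma \ref{eig}. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{th4}}

We use the laws of Lemma \ref{laws}, with $c=1/20$ and $n$ large, and the standard reductions from estimation to testing \cite[Chapter 2]{tsybakov}. Steps 1, 2 and 4 give the three cases of $\rho_{1,n}$. Steps 3 and 4 give the two cases of $\rho_{2,n}$. We write $\Psi_{00}=\langle e_0,\Psi e_0\rangle$, and we identify $\sigma\in\{\pm1\}^J$ with $\sum_{j=1}^J\sigma_je_j$.

\medskip
\noindent\emph{Step 1.} Take $L=J=t=1$ and $W_1=x\,e_0e_0^\top$, with $x=c$ or $x=c(1+n^{-1/2})$. The Kullback divergence between the two samples is at most $2c^2$. Since $\Psi_{00}=1+x^2$, the two targets differ by at least $2c^2n^{-1/2}$. This gives the lower bound $n^{-1/2}$.

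\medskip
\noindent\emph{Step 2.} We use Ingster's method of random signs \cite{ingster}, simultaneously over the values of $Y$ and the coordinates of $X$. Put
\[
\rho=n^{-4s/\{1+(4+\nu)s\}},\quad t=\rho^{1/(1+2r)},\quad J=\lceil t^{-p}\rceil,\quad L=\lceil\rho^{-1/(2s)}\rceil,\quad\vartheta=c\sqrt{\rho/J}.
\]
For $\sigma=(\sigma^{1},\dots,\sigma^{L})\in(\{\pm1\}^J)^L$, take $\pi_l=1/L$ and $W_l=\vartheta\{e_0(\sigma^{l})^\top+\sigma^{l}e_0^\top\}$. As $\rho J\le2$, the absolute entries of $W_l$ sum to $2c\sqrt{\rho J}<1/3$. The squares of the two norms in (\ref{adm}) are at most $2c^2$ and $2c^2\rho\le L^{-2s}$. So these laws belong to $\cP$. They all have $\Psi_{00}=1+c^2\rho$, whereas the law $P_0$ with all $W_l=0$ has $\Psi_{00}=1$.

Under $P_0$, the product of the one-observation likelihood ratios for $\sigma$ and $\sigma'$ has mean $1+\vartheta^2\langle\sigma,\sigma'\rangle/L$. Let $\sigma,\sigma'$ be independent and uniform, so that $\langle\sigma,\sigma'\rangle$ is a sum of $JL$ independent signs. The $\chi^2$ divergence of the mixture of the sample laws from $P_0^{\otimes2n}$ satisfies
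\[
1+\chi^2=\E\Big(1+\frac{\vartheta^2\langle\sigma,\sigma'\rangle}L\Big)^{2n}\le\exp\Big(\frac{2n^2\vartheta^4J}L\Big)=\exp\Big(\frac{2c^4n^2\rho^2}{JL}\Big)\le e^{2c^4},
\]
because $JL\ge\rho^{-\nu/2-1/(2s)}=n^2\rho^2$. The total variation distance is thus below $1/2$, which gives the lower bound $\rho$.

\medskip
\noindent\emph{Step 3.} Let $r>0$, $L=1$, $t=n^{-1/(2r+1+p)}$ and $J=\lceil t^{-p}\rceil$. For a constant $c'\in(0,1/2]$ and $\sigma\in\{\pm1\}^J$, put
\[
x_\sigma=e_0+c't^{r+1/2}J^{-1/2}\sigma,\qquad W_1=c\,x_\sigma x_\sigma^\top .
\]
The absolute entries sum to at most $c(1+\sqrt2c')^2<1/3$, and the first norm in (\ref{adm}) is at most $c(1+c'^2)$. The operator $\Gamma_I$ has rank one, with eigenvalue $c^2\|x_\sigma\|^4\ge c^2$ and eigenvector
\[
y_\sigma=\Gamma^{-1/2}x_\sigma=e_0+c't^rJ^{-1/2}\sigma .
\]
Moreover $\Gamma_Ie_0=c^2\|x_\sigma\|^2y_\sigma$, and neither $\|x_\sigma\|$ nor $\|y_\sigma\|$ depends on $\sigma$.

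The Varshamov--Gilbert lemma gives at least $2^{J/8}$ sign vectors at mutual Hamming distances at least $J/8$. The corresponding operators $\Gamma_I$ are separated by a constant times $c't^r$, and so are the vectors $\beta_1$ for the loss $\ell$. By Lemma \ref{laws}, the Kullback divergences between the samples are at most an absolute constant times $c'^2nt^{1+2r}\le c'^2J$. For small $c'$, Fano's lemma gives the lower bound $t^r=n^{-r/(2r+1+p)}$ for both $\Gamma_I$ and $\beta_1$.

\medskip
\noindent\emph{Step 4.} Put $k=\lceil2\log n\rceil$, $L=1+512kn$, $t=L^{-2s/(1+2r)}$ and $J=1$. Take $\pi_1=1/2$, $W_1=c\,e_0e_0^\top$ and
\[
W_l=\sigma_l\,c\,t^r\begin{pmatrix}0&\sqrt t\\ \sqrt t&1\end{pmatrix},\qquad\sigma_l\in\{-1,0,1\}\quad(l\ge2).
\]
For $l\ge2$ the squares of the norms in (\ref{adm}) are at most $3c^2$ and $3c^2t^{1+2r}$. So the law is in $\cP$ for all choices of $(\pi_l,\sigma_l)_{l\ge2}$. With $x=2\sum_{l\ge2}\pi_l\sigma_l^2\in[0,1]$,
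\begin{equation}\label{targets}
\Psi_{00}=1+\frac{c^2}2(1+xt^{1+2r}),\qquad
\Gamma_I=\frac{c^2}2\left[\begin{pmatrix}1&0\\0&0\end{pmatrix}+xt^{2r}\begin{pmatrix}t&t\\1&1+t\end{pmatrix}\right].
\end{equation}
If $r>0$, then $\lambda_1-\lambda_2\ge\delta_0:=c^2/4$ for large $n$, and $\beta_1$ is proportional to $e_0+\{xt^{2r}+O(t^{4r})\}e_1$. Now $t^{1+2r}\asymp(n\log n)^{-2s}$ and $t^{2r}\asymp(n\log n)^{-2s\gamma}$. It therefore suffices to find two priors under which $x$ concentrates at values at least $1/2$ apart, while the total variation distance between the two laws of the sample tends to zero.

Let $z_0=1/(4k^2)$. The Markov inequality for polynomials says that $\sup_{[0,1]}|Q'|\le2k^2\sup_{[0,1]}|Q|$ when $\deg Q\le k$. It implies $|Q(0)|\le2\sup_{[z_0,1]}|Q|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mathfrak m$ on $[z_0,1]$ with total variation $\|\mathfrak m\|\in[1,2]$ such that
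\begin{equation}\label{match}
\int d\mathfrak m=1,\qquad\int z^j\,d\mathfrak m=0\quad(1\le j\le k).
\end{equation}
Let $[z_0,1]=I_+\cup I_-$ be a Hahn decomposition for $\mathfrak m$. Draw $z_2,\dots,z_L$ independently from the law that equals $\frac{z_0}{2z}|\mathfrak m|(dz)$ on $[z_0,1]$ and has its remaining mass at $0$. Put $\pi_l=z_l/(2\sum_{l'}z_{l'})$, with an arbitrary choice if the sum vanishes. Under the prior with sign $\pm$, let $\sigma_l$ be an independent random sign if $z_l\in I_\pm$, and let $\sigma_l=0$ otherwise.

We have $\E z_l^2\le\E z_l=z_0\|\mathfrak m\|/2$ and $L\,\E z_l\to\infty$. By Chebyshev's inequality,
\[
\sum_lz_l=(L-1)\E z_2\,\{1+o_p(1)\},\qquad x=\frac{|\mathfrak m|(I_\pm)}{\|\mathfrak m\|}+o_p(1).
\]
The two centres of $x$ differ by $1/\|\mathfrak m\|\ge1/2$.

Consider the experiment in which, independently for each $l\ge2$, one observes a Poisson number, with mean $kz_l/16$, of independent draws from the law of $(X,Y)$ given $|Y|=l$. Since $k(L-1)\E z_2/16\ge4n$, the total count exceeds $2n$ with probability tending to one. Given the parameters and the total count, the pooled draws in random order are an i.i.d.\ sample from the law given $|Y|\ge2$. The law given $|Y|=1$ is known and has weight $1/2$. So, outside an event of vanishing probability, a sample of size $2n$ can be generated from this experiment, and it is enough to compare the two priors in it.

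In this experiment the cells $l\ge2$ are independent under each prior. For one cell, let $Q_j$ be the law of $j$ draws when $\sigma_l$ is a random sign, and $Q_j^0$ their law when $\sigma_l=0$. As (\ref{dens}) is affine in $\sigma_l$, we have $Q_j=Q_j^0$ for $j\le1$. The difference between the laws of the cell under the two priors is therefore
\[
\sum_{j\ge2}(Q_j-Q_j^0)\int e^{-kz/16}\frac{(kz/16)^j}{j!}\,\frac{z_0}{2z}\,\mathfrak m(dz).
\]
Expand the exponential. The powers of $z$ that occur are at least $1$, and by (\ref{match}) those up to $k$ integrate to zero. So the total variation distance for one cell is at most
\[
\sum_{i\ge k+2}\frac{(k/8)^i}{i!}\le\sum_{i\ge k+2}(e/8)^i\le e^{-k}.
\]
Summing over the cells gives at most $Le^{-k}\le Ln^{-2}\to0$. In view of (\ref{targets}), the proof is complete. \hfill$\Box$

\end{document}
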